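\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prp}{Proposition}[section]
\numberwithin{equation}{section}
\def\Fc{{\cal F}}
\def\Ec{{\cal E}}
\def\Ac{{\cal A}}
\def\Nc{{\cal N}}
\def\Rb{\mathbb{R}}
\def\tr{{\rm tr}\,}
\def\diag{{\rm diag}}
\def\dist{{\rm dist}}
\newcommand{\pf}{\noindent{\bf Proof.}\ \ }
\newcommand{\qed}{\hfill\rule{7pt}{7pt}\medskip}

\begin{document}

\title{Minimax estimation of a factor covariance matrix with the Stein loss in very high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $p$-variate normal covariance matrix is to be estimated under the Stein loss from $n<p$ observations. It is assumed to follow a factor model with at most $r$ factors, with no condition on the loadings or the unique variances. The minimax risk is finite if and only if $n>r$. When $p\to\infty$ and $\log n=o(\log p)$, there is a second threshold, at five observations per factor. If $n\geq(5+\varepsilon)r$, the minimax risk is asymptotic to $p\{\log(n-r)-E\log\chi^2_{n-r}\}$, which is the cost of estimating the unique variances when the factors are observed. One estimator attains the corresponding value for all smaller numbers of factors at once. If $n\leq(5-\varepsilon)r$ and $n-r\to\infty$, the minimax risk is asymptotic to $\frac{5r-n}{2(n-r)}\,p\log p$. The optimal estimators add a data-driven diagonal matrix to a multiple of the Wishart matrix. They are not claimed to be computationally efficient.

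\par\vspace{4mm}\noindent
{\it AMS 2020 subject classifications:} Primary 62H12; secondary 62C20, 62H25.

\par\vspace{2mm}\noindent
{\it Key words and phrases:} Adaptation, factor analysis, Heywood case, minimax risk, phase transition, pseudo Wishart distribution, Stein loss.
\end{abstract}

\section{Introduction}

Let the columns of the $p\times n$ matrix $X$ be independent $\Nc_p(0,\Sigma)$ vectors, where $p>n$, and put $S=XX^t$. A positive definite estimator $\delta$ of $\Sigma$ is judged by the Stein loss
\begin{equation}\label{loss}
L(\delta,\Sigma)=\tr\Sigma^{-1}\delta-\log\det(\Sigma^{-1}\delta)-p
\end{equation}
and by its risk $R(\delta,\Sigma)=E[L(\delta,\Sigma)]$. Let $\Fc_r$ be the set of all positive definite matrices
\begin{equation}\label{model}
\Sigma=BB^t+\Psi,\qquad B\in\Rb^{p\times r},\quad \Psi=\diag(\psi_1,\ldots,\psi_p),\quad \psi_j\geq0 .
\end{equation}
Our object is the minimax risk
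$$
R^*(n,p,r)=\inf_\delta\sup_{\Sigma\in\Fc_r}R(\delta,\Sigma).
$$

For $n\geq p$ and unrestricted $\Sigma$, the minimax problem was solved by James and Stein (1961). Tsukuma (2016) took up the case $p>n$. He proved dominance results for estimators built from $(S+\hat\lambda I_p)/p$, and he treated the singular model $\Sigma=BB^t$ of known rank under a modified loss. He also pointed to two difficulties, namely the best choice of the ridge term and an unknown rank. Dominance results do not say how small the risk can be made. Without a restriction on $\Sigma$, every estimator has unbounded risk when $p>n$. Adding independent noise to the singular model gives the factor model (\ref{model}), where both difficulties become precise questions of optimality.

\medskip
Sharp asymptotic results for the loss (\ref{loss}) are known for equal unique variances (Donoho, Gavish and Johnstone, 2018) and for bounded spectra (Ledoit and Wolf, 2018), in both cases among orthogonally invariant estimators. Besson (2025) studied Cholesky-based estimators for $p>n$. For the factor model, Robertson and Symons (2007) studied the existence of the maximum likelihood estimator when $S$ is singular. The high-dimensional theory assumes strong factors and unique variances bounded away from zero (Bai and Li, 2012; Fan, Liao and Mincheva, 2013), or incoherent loadings (Zhang, Cai and Wu, 2022). To our knowledge, the minimax Stein risk over the whole model has not been determined.

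\medskip
We show that $R^*$ is finite exactly when $n>r$. This is the easy part. The main result, Theorem \ref{main}, gives the size of $R^*$ when $p\to\infty$ and $\log n=o(\log p)$. In this regime, for fixed $\varepsilon>0$,
\begin{align}
R^*(n,p,r)&\sim p\,\{\log(n-r)-E\log\chi^2_{n-r}\} &&\text{if } n\geq(5+\varepsilon)r, \label{easy}\\
R^*(n,p,r)&\sim \frac{5r-n}{2(n-r)}\;p\log p &&\text{if } n\leq(5-\varepsilon)r,\ n-r\to\infty. \label{hard}
\end{align}
In (\ref{easy}), $n$ may be fixed or growing. The right side is of order $p/n$ and equals the risk of estimating the $\psi_j$ by regression on observed factors. Thus, above five observations per factor, it costs nothing to first order that the factors are latent. Their number need not be known either, provided that it is at most $n/(5+\varepsilon)$. In (\ref{hard}), by contrast, even the risk per coordinate diverges.

\medskip
The number five comes from two effects that multiply. First, one variable can be a linear function of $r-1$ others up to an error of variance about $p^{-2r/(n-r)}$ without being noticed, because pure noise contains equally good fits. Second, this error can serve as the last factor, with undetectable loadings of total strength about $p^{1/2}$. The result is an entry of $\Sigma^{-1}$ of size $p^{1/2+2r/(n-r)}$ at an unknown place. The exponent exceeds one exactly when $n<5r$.

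\medskip
Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:upper} constructs estimators of the form $S/p+D$, with $D$ diagonal, which show that nothing in $\Fc_r$ is harder to first order. Section \ref{sec:rem} lists the cases that remain open.

\section{Lower bounds on the minimax risk}\label{sec:lower}

\subsection{Preliminaries}

Throughout, $m=n-r$, $\omega=n\log p$ and $\Omega=\Sigma^{-1}$. The letter $C$ denotes absolute constants that may change from line to line, while $C_0,C_1,C_2$ are fixed absolute constants. Matrix norms are operator norms. For real $\nu>0$ put
$$
\kappa(\nu)=\log\nu-E\log\chi^2_\nu .
$$
This function is decreasing and $1/\nu<\kappa(\nu)<2/\nu$. We set $\kappa(0)=\infty$.

Under (\ref{model}) we can write $X=BF+\Psi^{1/2}Z$, where $F$ and $Z$ have independent standard normal entries. Let $x_j$, $b_j$ and $z_j$ be the $j$-th rows of $X$, $B$ and $Z$, written as columns. Then
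$$
x_j=\mu_j+\psi_j^{1/2}z_j\in\Rb^n,\qquad \mu_j=F^tb_j ,
$$
and the rows are independent given $F$. We use repeatedly that a noncentral $\chi^2$ variable is stochastically larger than the central one, together with the Chernoff bound
\begin{equation}\label{chern}
\Pr(\chi_m^2\leq t)\leq(et/m)^{m/2}.
\end{equation}

Given a prior, put $\bar\Omega=E[\Omega\mid X]$. The posterior expected loss is minimized at $\delta=\bar\Omega^{-1}$, and its minimum is
\begin{equation}\label{bayes}
\log\det\bar\Omega-E[\log\det\Omega\mid X].
\end{equation}

\subsection{Observed factors}

\begin{prp}\label{lb1}
If $0\leq r\leq n<p$, then $R^*(n,p,r)\geq(p-r)\kappa(n-r)$. In particular, $R^*(n,p,r)=\infty$ whenever $r\geq n$ and $p>n$.
\end{prp}

\pf
Let the first $r$ variables be the factors themselves. The loss (\ref{loss}) is twice the Kullback--Leibler divergence of $\Nc_p(0,\delta)$ from $\Nc_p(0,\Sigma)$. Under $\Sigma$, the other variables are independent given the first $r$. The chain rule therefore gives
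$$
L(\delta,\Sigma)\geq\sum_{j>r}\{\hat\psi_j/\psi_j-\log(\hat\psi_j/\psi_j)-1\},
$$
where $\hat\psi_j$ is the variance under $\delta$ of the $j$-th variable given the first $r$.

Independently for each $j>r$, let $\phi=1/\psi_j\sim\chi^2_\nu$ and $b_j=\tau^{1/2}\beta$, where $\beta\sim\Nc_r(0,I_r)$ is independent of $\phi$. Put $G=FF^t$ and $y=G^{-1/2}Fx_j$, and let $\rho$ be the squared distance from $x_j$ to the row space of $F$. The posterior density of $\phi$ is proportional to $\phi^{(m+\nu)/2-1}e^{-\phi(1+\rho)/2}w_\tau(\phi)$, where
$$
w_\tau(\phi)=\det\{I_r+(\tau\phi G)^{-1}\}^{-1/2}\exp\{-y^t(\tau G+\phi^{-1}I_r)^{-1}y/2\}\leq1 .
$$
As $\tau\to\infty$, $w_\tau(\phi)$ tends to $e^{-\|\beta\|^2/2}$, which is free of $\phi$. By dominated convergence, the minimal posterior loss $\log E[\phi\mid X]-E[\log\phi\mid X]$ tends to $\kappa(m+\nu)$ almost surely. Fatou's lemma gives $R^*\geq(p-r)\kappa(m+\nu)$, and we let $\nu\downarrow0$. The last assertion follows because $\Fc_r$ increases with $r$.
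\qed

\subsection{A hidden linear relation}

The first effect described in the Introduction is related to the ultra-high-dimensional phenomenon in sparse regression (Verzelen, 2012). We establish it by a soft covering argument (Wyner, 1975) for a sparse regression code (Venkataramanan, Joseph and Tatikonda, 2014). The second effect is the familiar undetectability of a weak factor; see Onatski, Moreira and Hallin (2013).

\begin{prp}\label{lb2}
Let $p\to\infty$ with $\log n=o(\log p)$, $r\geq2$ and $r<n\leq5r$. Then
$$
R^*(n,p,r)\geq\Big\{(1-o(1))\frac{2(r-1)}{n-r+2}-\frac12\Big\}\,p\log p .
$$
\end{prp}

\pf
Put $q=r-1$, so that $n\leq10q$ and $2q/(m+2)\geq1/5$. Split the coordinates into sets $U_1,\ldots,U_q$ of size $N=\lfloor p/(q\log p)\rfloor$, a set $W$ of size $\lfloor p/\log p\rfloor$, and the remaining set $T$. Define positive numbers $\eta,\gamma,\Gamma$ by
$$
\eta^{-2}=(p/\omega^8)^{2q/(m+2)},\qquad |W|\gamma^4=\omega^{-2},\qquad \Gamma=|W|\gamma^2=|W|^{1/2}/\omega .
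$$
We take $p$ large, so that in particular $\eta^2\leq1/2$.

\medskip
{\it The prior.} Draw the following independently and uniformly: an index $j_*\in T$, indices $i_a\in U_a$, signs $\sigma_i$ for $i\in W$, and a unit vector $\zeta\in\Rb^q$ within distance $1/(2\sqrt q)$ of $(1,\ldots,1)^t/\sqrt q$. Put $c=(1-\eta^2)^{1/2}\zeta$. Let $\Sigma$ be the covariance matrix of the vector $\xi$ with
$$
\xi_{j_*}=\sum_{a=1}^qc_a\xi_{i_a}+\eta f,\qquad \xi_i=\sigma_i\gamma f+e_i\quad(i\in W),
$$
where $f$, the $e_i$ and all other coordinates of $\xi$ are independent standard normal variables. Then $\Sigma\in\Fc_r$, with factors $\xi_{i_1},\ldots,\xi_{i_q},f$. We have $\det\Omega=\eta^{-2}$ and $\tr\Sigma\leq2p$. The block $\Omega_{TT}$ is diagonal. Its entry at $j_*$ is $(1+\Gamma)/\eta^2$, and its other diagonal entries are one.

We claim that the law of $(j_*,X)$ is within total variation distance $C/\log p$ of the law under which $X$ is a standard normal matrix independent of $j_*$.

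\medskip
{\it The rows in $W$.} Write $f\in\Rb^n$ also for the $n$ values of the last factor. Given the rows outside $W$ and all parameters except the signs, the rows in $W$ are independent equal mixtures of $\Nc_n(\pm\gamma f,I_n)$. The likelihood ratio of this mixture with respect to $\Nc_n(0,I_n)$ has second moment $\cosh(\gamma^2\|f\|^2)$, so its Kullback--Leibler divergence is at most $\gamma^4\|f\|^4/2$. The expected total is at most $n(n+2)/(2\omega^2)$. By Pinsker's inequality, replacing these rows by pure noise costs at most $C/\log p$.

\medskip
{\it The row $j_*$.} Fix $j_*$ and put $x=x_{j_*}$. Let $E_0$ denote expectation when $x$ and the rows in $\bigcup U_a$ are independent standard normal vectors. Let $\Lambda_{i,c}$ be the likelihood ratio of these rows for given $i=(i_a)$ and $c$, and let $\Lambda$ be its prior average. Put
$$
\Ac=\{\|x\|^2\leq2n+8\log\log p\}.
$$
The vector $x$ is marginally standard normal for every $(i,c)$. Hence $E_0[\Lambda;\Ac^c]\leq(\log p)^{-2}$, by the bound $\Pr(\chi_n^2>t)\leq2^{n/2}e^{-t/4}$.

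Take two independent draws $(i,c)$ and $(i',c')$, and let $l$ be the number of $a$ with $i_a=i_a'$. A Gaussian integration gives
$$
E_0[\Lambda_{i,c}\Lambda_{i',c'}]=(1-\varrho)^{-n},\qquad \varrho=\sum_{a:\,i_a=i_a'}c_ac_a' .
$$
This equals one if $l=0$. Suppose that $1\leq l<q$. All coordinates of $\sqrt q\,\zeta$ lie in $[1/2,3/2]$, so $\varrho\leq9l/(4q)$ and $1-\varrho\geq1/(4q)$. Using the first bound for $l\leq q/5$ and the second for $l>q/5$, we get $(1-\varrho)^{-n}\leq(4q)^{50l}$. The overlap $l$ has probability at most $(q/N)^l$. These overlaps therefore contribute at most $(\log p)^{-2}$ in total to $E_0[\Lambda^2;\Ac]$.

For $l=q$ we use the truncation. On $\Ac$, the reciprocal of the null density of $x$ is at most $(2\pi)^{n/2}e^n(\log p)^4$. Integrating first over $x$ and then over the other rows gives
$$
E_0[\Lambda_{i,c}\Lambda_{i,c'};\Ac]\leq e^n(\log p)^4(2\eta^2+\|c-c'\|^2)^{-n/2}.
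$$
Comparison of spherical caps gives $\Pr(\|\zeta-\zeta'\|\leq t)\leq(C\sqrt q\,t)^{q-1}$. Sum over the dyadic values $t=2^h\eta$, $h\geq0$, and note that $n-q+1=m+2$. The contribution of $l=q$ is then at most
$$
N^{-q}C^nq^{q/2}(\log p)^4\eta^{-(m+2)}\leq(C\sqrt q/\omega^7)^q(\log p)^4\leq(\log p)^{-2}.
$$
It follows that $E_0(\Lambda1_\Ac-1)^2\leq4(\log p)^{-2}$. Thus $E_0|\Lambda-1|\leq C/\log p$, and the claim is proved.

\medskip
{\it The Bayes risk.} Put $\pi_j=\Pr(j_*=j\mid X)$. The claim implies
$$
\sum_{j\in T}E\big|\pi_j-|T|^{-1}\big|\leq C/\log p .
$$
So the expected number of $j\in T$ with $\pi_j\geq1/(2p)$ is at least $p(1-C/\log p)$. The block $\bar\Omega_{TT}$ is diagonal, with $\bar\Omega_{jj}\geq\max(1,\pi_j\Gamma/\eta^2)$. Since $\bar\Omega\succeq I_p/(2p)$, the Schur complement of this block has eigenvalues at least $1/(2p)$, and its order is at most $2p/\log p$. Now (\ref{bayes}) yields
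$$
R^*\geq p\Big(1-\frac{C}{\log p}\Big)\log^+\frac{\Gamma}{2p\eta^2}-Cp-\log\eta^{-2}.
$$
Here $\Gamma=p^{1/2-o(1)}$, $\omega=p^{o(1)}$ and $\log\eta^{-2}\leq\omega$, which gives the result.
\qed

\section{Estimation of a factor covariance matrix}\label{sec:upper}

In this section $1\leq r<n<p$. The estimators use $r$ only as an upper bound on the number of factors. The true $\Sigma$ lies in $\Fc_k$ for some $0\leq k\leq r$, and $B$ has $k$ columns. The risk of any estimator is lower semicontinuous in $\Sigma$ by Fatou's lemma. To bound it over $\Fc_k$ we may thus assume that all $\psi_j>0$.

\subsection{Diagonal ridge estimators}

We replace the scalar ridge of Tsukuma (2016) by a diagonal one:
\begin{equation}\label{ridge}
\delta=S/p+\diag(d_1,\ldots,d_p),\qquad d_j=d_j(X)>0.
\end{equation}
Let $\theta_j=1/\Omega_{jj}$ be the variance of the $j$-th variable given all the others.

\begin{lem}\label{reduce}
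There is a nonrandom set $J_0$ of $r$ indices, depending on $B$ and $\Psi$, such that
$$
R(\delta,\Sigma)\leq\sum_{j=1}^pE\frac{d_j}{\theta_j}-\sum_{j\notin J_0}E\log\frac{d_j}{\psi_j}-p+n+2r\log p .
$$
\end{lem}

\pf
We have $E\,\tr\Omega\delta=n+\sum_jE[d_j/\theta_j]$. Expansion in principal minors gives
$$
\det\Sigma=\sum_{|I|\leq r}\det(BB^t)_{II}\prod_{j\notin I}\psi_j\leq\sum_{|J|=r}\det\Sigma_{JJ}\prod_{j\notin J}\psi_j .
$$
Let $J_0$ index the largest of the at most $p^r$ terms on the right. The same expansion gives $\det\delta\geq p^{-r}\det S_{J_0J_0}\prod_{j\notin J_0}d_j$. Finally,
$$
E\log\frac{\det S_{J_0J_0}}{\det\Sigma_{J_0J_0}}=\sum_{i=1}^rE\log\chi^2_{n-i+1}\geq0,
$$
because $n-r+1\geq2$.
\qed

So $d_j$ must not be much larger than $\theta_j$, and it should not be much smaller than $\psi_j$. The first requirement is the severe one, since a single index can spoil the sum.

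Fix $j$, and let $c$ be $\theta_j$ times the $j$-th column of $\Omega$. Then $c_j=1$ and $c^t\Sigma c=\theta_j$. Together with $\Omega_{ij}^2\leq\Omega_{ii}\Omega_{jj}$, this gives
\begin{equation}\label{cvec}
b_j=B^tc-\sum_{i\neq j}c_ib_i,\qquad \|B^tc\|^2+\sum_ic_i^2\psi_i=\theta_j,\qquad c_i^2\theta_i\leq\theta_j .
\end{equation}
In particular $\psi_j\leq\theta_j$.

Among the vectors $b_i/\sqrt{\theta_i}$, $i\neq j$, choose a basis of their span of maximal volume, as in Goreinov and Tyrtyshnikov (2001). Enlarge its index set to a set $J_j\not\ni j$ of size $r$. By Cramer's rule,
\begin{equation}\label{anchor}
\frac{b_i}{\sqrt{\theta_i}}=\sum_{l\in J_j}a_{il}\frac{b_l}{\sqrt{\theta_l}},\qquad|a_{il}|\leq1\qquad(i\neq j).
\end{equation}

For a subspace $V\subset\Rb^n$ put $\rho_j(V)=\dist^2(x_j,V)$. A crude estimator of $\theta_j$ is the best-subset residual
$$
v_j=\min_{|J|=r,\ j\notin J}\rho_j({\rm span}\{x_i:i\in J\}).
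$$

\begin{lem}\label{pilot}
The ratio $v_j/\theta_j$ is stochastically smaller than $p^3\chi^2_m$, and $\Pr(v_j\leq t\theta_j)\leq p^r(et/m)^{m/2}$. Consequently,
$$
\{E(v_j/\theta_j)^2\}^{1/2}\leq p^4,\qquad \{E(\log^+(\theta_j/v_j))^2\}^{1/2}\leq C(n/m)\log p .
$$
\end{lem}

\pf
For each $J$, the residual is distributed as $\chi^2_m$ times the variance of the $j$-th variable given those in $J$. This variance is at least $\theta_j$, so the tail bound follows from (\ref{chern}). By (\ref{cvec}) and (\ref{anchor}), $b_j=B^tc+\sum_{l\in J_j}g_lb_l$ with $g_l^2\theta_l\leq p^2\theta_j$. For $J=J_j$, the conditional variance is therefore at most
$$
\|B^tc\|^2+\psi_j+\sum_{l\in J_j}g_l^2\psi_l\leq(1+rp^2)\theta_j\leq p^3\theta_j .
$$
The moment bounds follow by integration.
\qed

Inserting these bounds in Lemma \ref{reduce} gives the following.

\begin{prp}\label{crude}
The estimator {\rm(\ref{ridge})} with $d_j=v_j/p^5$ has risk at most $C(n/m)\,p\log p$ on $\Fc_r$.
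\end{prp}

\subsection{Estimating the span of the factor scores}

From now on $m\geq5$. If $V$ contains the row space of $F$, then $\rho_j(V)/\psi_j$ is a central $\chi^2$ variable. For a general $V$ its noncentrality is
$$
\lambda_j(V)=\dist^2(\mu_j,V)/\psi_j .
$$
The row space cannot be recovered when some factors are weak. We look instead for a subspace with small total noncentrality. It is found by pairwise tests, in the spirit of Birg\'e (2006). The tests use only ratios of residuals, so the unknown $\psi_j$ cancel.

The first lemma is a version of the relative deviation inequality of Vapnik and Chervonenkis (see Vapnik, 1998). We include the proof because our rows are not identically distributed.

\begin{lem}\label{vc}
Let $y_1,\ldots,y_p\in\Rb^n$ be independent. Put $N(A)=\#\{j:y_j\in A\}$ and $\bar N(A)=EN(A)$. For $\nu=C\omega^2$ with a suitable $C$, with probability at least $1-2p^{-12}$,
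\begin{equation}\label{dev}
|N(A)-\bar N(A)|\leq\{\nu\bar N(A)\}^{1/2}+\nu
\end{equation}
for all sets of the form $A=\{y:y^tQy>a\}$.
\end{lem}

\pf
These sets form a class of VC dimension at most $2n^2$, so they cut at most $(2p+1)^{2n^2}$ subsets from $2p$ points. Let $N'$ be the count for an independent copy $(y_j')$. Given the unordered pairs $\{y_j,y_j'\}$, the difference $N-N'$ is a sum of at most $N+N'$ independent signs. By Hoeffding's inequality, $|N-N'|^2\leq\nu_0(N+N')$ for all $A$ with probability at least $1-p^{-12}$, where $\nu_0=C\omega^2$.

For each fixed $A$, Chebyshev's inequality gives $|N'-\bar N|^2\leq2\bar N$ with probability at least $1/2$. Hence, outside an event of probability $2p^{-12}$, every $A$ admits a number $N'$ that satisfies both inequalities. They imply $|N-N'|\leq\nu_0+(2\nu_0N')^{1/2}$ and $N'\leq2\bar N+1$, and (\ref{dev}) follows.
\qed

\begin{lem}\label{onerow}
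Let $V_0,V\subset\Rb^n$ have dimension $r$, and let $y\sim\Nc_n(\mu,I_n)$ with $\mu\in V_0$. Put
$$
\lambda=\dist^2(\mu,V),\quad w=\frac{\dist^2(y,V)}{\dist^2(y,V_0)},\quad g(t)=\Pr(w>t)-\Pr(w<1/t).
$$
Then $g(t)\geq0$ and $\Pr(w<1/t)\leq C/t^2$ for $t\geq1$, and
\begin{equation}\label{signal}
\min(\lambda/m,\sqrt p)\leq C\int_1^{\sqrt p}g(t)\,dt+C/\sqrt p .
\end{equation}
\end{lem}

\pf
By the principal angle decomposition, $\Rb^n$ is the orthogonal sum of $V\cap V_0$, of $V^\perp\cap V_0^\perp$, and of planes that are invariant under both projections and meet each of $V_0$ and $V$ in a line. The first two summands contribute equally to the two squared distances.

Consider one plane, and let $a_0$ and $a$ be unit vectors on its two lines. Its contributions to the two squared distances are even functions of the component $y'$ of $y$ in the plane. We may therefore give $y'$ the symmetrized density, which is proportional to $e^{-\|y'\|^2/2}\cosh\{(\mu^ta_0)(a_0^ty')\}$. The reflection exchanging $a_0$ and $a$ exchanges the two contributions. So, given their unordered pair, the smaller one belongs to $V_0$ with probability at least $1/2$. These assignments are independent across planes, and each such assignment makes $w$ larger. If they were made by fair coins, $w$ and $1/w$ would have the same law. This proves $g(t)\geq0$.

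The numerator of $w$ is $\chi^2_m(\lambda)$ and the denominator is $\chi^2_m$. Since $m\geq5$, H\"older's inequality gives
$$
Ew^{-2}\leq\{E(\chi_m^2)^{18}\}^{1/9}\{E(\chi^2_m)^{-9/4}\}^{8/9}\leq C,
$$
which yields the second assertion.

Suppose that $\lambda\leq80m$. If $K$ is a Poisson variable with mean $\lambda/2$, then
$$
\int_1^\infty g(t)\frac{dt}t=E\log w=E\sum_{i=0}^{K-1}\frac2{m+2i}\geq E\frac{2K}{m+2K}\geq\frac{\lambda}{m+2+\lambda}\geq\frac\lambda{82m}.
$$
The Cauchy--Schwarz inequality gives $Ew\leq C$, so the part of the integral beyond $\sqrt p$ is at most $C/\sqrt p$. As $g\geq0$, (\ref{signal}) follows.

Suppose that $\lambda>80m$. With probability at least $0.8$, the numerator of $w$ exceeds $\lambda/4$ and the denominator is below $10m$. Thus $g(t)\geq0.6$ for $1\leq t\leq\lambda/(40m)$, and (\ref{signal}) holds again.
\qed

We now fix an event $\Ec$ of probability at least $1-p^{-10}$. On $\Ec$, (\ref{dev}) holds for $y_j=x_j/\sqrt{\psi_j}$, with $\bar N$ computed given $F$, and moreover
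$$
\|F\|^2\leq C_0\omega,\quad \max_j\|z_j\|^2\leq C_0\omega,\quad \|Z\|\leq\sqrt p+C_0\sqrt\omega,\quad \max_j\Big|\log\frac{v_j}{\theta_j}\Big|\leq C_0\omega .
$$
A constant $C_0\geq1$ with this property exists by Lemmas \ref{pilot} and \ref{vc} and the usual Gaussian norm bounds.

For $r$-dimensional subspaces $V,V'$ and a set $I$ of rows, put
$$
D_I(V,V',t)=\#\{j\in I:\rho_j(V)>t\rho_j(V')\}-\#\{j\in I:\rho_j(V')>t\rho_j(V)\}.
$$
Say that $V$ {\it passes on $I$} if $D_I(V,V',t)\leq C_1\omega^2\sqrt p/t$ for all $r$-dimensional $V'$ and all $1\leq t\leq\sqrt p$.

\begin{lem}\label{test}
For a suitable $C_1$, the following holds on $\Ec$ for every $I$ with $|I|\geq p-1$. Every $r$-dimensional subspace $V_0$ containing the row space of $F$ passes on $I$. Every $V$ that passes on $I$ satisfies
\begin{equation}\label{bias}
\sum_{j=1}^p\min\{\lambda_j(V),\sqrt p\}\leq C\omega^3\sqrt p .
\end{equation}
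\end{lem}

\pf
Take any $r$-dimensional $V$ and any $1\leq t\leq\sqrt p$. Let $N_+$ count all rows with $\rho_j(V)>t\rho_j(V_0)$, and let $N_-$ count those with $\rho_j(V_0)>t\rho_j(V)$. Both counts are covered by (\ref{dev}). By Lemma \ref{onerow}, $G(t)=\bar N_+-\bar N_-\geq0$ and $\bar N_-\leq Cp/t^2$. Since
$$
(\nu\bar N_+)^{1/2}\leq(\nu\bar N_-)^{1/2}+G(t)/2+\nu/2,
$$
we obtain
$$
D_I(V,V_0,t)\geq N_+-N_--1\geq\frac{G(t)}2-2(\nu\bar N_-)^{1/2}-3\nu-1\geq\frac{G(t)}2-\frac{C_1\omega^2\sqrt p}t
$$
for a suitable $C_1$. As $D_I(V_0,V,t)=-D_I(V,V_0,t)$, the subspace $V_0$ passes. If $V$ passes, the same inequality gives $G(t)\leq4C_1\omega^2\sqrt p/t$. Integrate over $t$ and sum (\ref{signal}) over the rows to get (\ref{bias}).
\qed

Let $\hat V$ be a subspace of the smallest dimension $\hat k\leq r$ such that every $r$-dimensional subspace containing it passes on all rows. If there is none, take a fixed $r$-dimensional subspace. The conditions here and below are semialgebraic, so all choices can be made measurably.

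\begin{lem}\label{vhat}
On $\Ec$ we have $\hat k\leq k$, and there is a set $A$ of at most $C\omega^4$ rows such that
$$
\sum_{j\notin A}\frac{\rho_j(\hat V)}{(n-\hat k)\psi_j}\leq p+C\omega^4p^{3/4}.
$$
\end{lem}

\pf
The row space of $F$ is a candidate by Lemma \ref{test}, so $\hat k\leq k$. Cover an orthonormal basis of $\hat V^\perp$ by at most $n$ subsets of size $m$. Their orthogonal complements $V_a$ contain $\hat V$ and so pass. Also $\lambda_j(\hat V)\leq\sum_a\lambda_j(V_a)$. Hence (\ref{bias}) holds for $\hat V$ with $\omega^4$ in place of $\omega^3$.

Put $A=\{j:\lambda_j(\hat V)>\sqrt p\}$. Then $|A|\leq C\omega^4$, and the triangle inequality gives
$$
\Big\{\sum_{j\notin A}\rho_j(\hat V)/\psi_j\Big\}^{1/2}\leq(n-\hat k)^{1/2}\|Z\|+C\omega^2p^{1/4}.
$$
Square this and use the bound on $\|Z\|$.
\qed

\subsection{The exceptional rows}

The set $A$ is small but unknown, and Lemma \ref{vhat} gives no bound on its residuals. Every $d_j$ must therefore be capped. The statistic $v_j$ is too crude for this purpose, since $\theta_j$ may be small through the joint effect of a few precise variables and many noisy ones. The next construction uses both kinds.

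For each $j$, each set $J\not\ni j$ of size $r$ and each $\ell\in\mathbb{Z}^J$, let $V_{j,J,\ell}$ be an $r$-dimensional subspace, if one exists, that passes on the rows other than $j$ and satisfies
$$
\rho_i(V_{j,J,\ell})\leq e^{\ell_i}\qquad(i\in J).
$$
It is chosen as a function of the rows other than $j$. Let $u_j$ be the minimum of $v_j$ and of all the numbers $\rho_j(V_{j,J,\ell})$ for which $|\ell_i-\log v_i|\leq2C_0\omega$ for every $i\in J$. Put
$$
H=(14C_0\,\omega p)^{2r/m}.
$$

\begin{lem}\label{cap}
On $\Ec$, $u_j\leq C\omega^9\sqrt p\,\theta_j$ for all $j$. For each $j$ and each $M\geq1$,
$$
\Pr\{\Ec\ \text{and}\ u_j<\psi_j/(MH)\}\leq1/M .
$$
\end{lem}

\pf
Take $J=J_j$ and $\ell_i=\lceil\log(C_0\omega\theta_i)\rceil$. On $\Ec$ these integers are in the allowed range. The subspace $V=V_{j,J,\ell}$ exists, because any $V_0$ of Lemma \ref{test} passes and has $\rho_i(V_0)\leq\psi_i\|z_i\|^2\leq e^{\ell_i}$. For $l\in J_j$,
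$$
\dist(\mu_l,V)\leq\rho_l(V)^{1/2}+\psi_l^{1/2}\|z_l\|\leq C(\omega\theta_l)^{1/2}.
$$
By (\ref{anchor}), $\dist(\mu_i,V)\leq Cr(\omega\theta_i)^{1/2}$ for every $i\neq j$.

Let $A'$ be the set of $i\neq j$ with $\lambda_i(V)>\sqrt p$. By (\ref{bias}), $|A'|\leq C\omega^3$. Now (\ref{cvec}), (\ref{bias}) and the Cauchy--Schwarz inequality give
\begin{align*}
\dist(\mu_j,V)&\leq\|F\|\,\|B^tc\|+\sum_{i\notin A'\cup\{j\}}|c_i|\{\psi_i\lambda_i(V)\}^{1/2}+\sum_{i\in A'}|c_i|\,\dist(\mu_i,V)\\
&\leq C\theta_j^{1/2}\big(\omega^{1/2}+\omega^{3/2}p^{1/4}+r\omega^{7/2}\big).
\end{align*}
Adding $\psi_j^{1/2}\|z_j\|$ and squaring proves the first assertion.

On $\Ec$, every allowed $\ell_i$ satisfies $|\ell_i-\log\theta_i|\leq3C_0\omega$. This nonrandom range contains at most $7C_0\omega$ integers. Together with the spans that define $v_j$, we obtain a list of at most $(14C_0\omega p)^r=H^{m/2}$ subspaces. Each of them has dimension $r$ and is a function of the rows other than $j$. Condition on $F$ and on those rows. By (\ref{chern}), the probability in question is at most $H^{m/2}\{e/(mMH)\}^{m/2}\leq1/M$.
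\qed

\subsection{Minimaxity results}

For $0<s\leq1$ and $1\leq M\leq p$, let $\delta_{s,M}$ be the estimator (\ref{ridge}) with
$$
d_j=\max\Big[\,s\min\Big\{\frac{\rho_j(\hat V)}{n-\hat k},\ M^2Hu_j\Big\},\ \frac{v_j}{p^5}\Big].
$$

\begin{prp}\label{risk}
Let $m\geq5$ and $0\leq k\leq r$. For every $\Sigma\in\Fc_k$,
$$
R(\delta_{s,M},\Sigma)\leq p\{\kappa(n-k)+s-1-\log s\}+C\omega^{13}\Big(sM^2H\sqrt p+\frac pM+p^{3/4}\Big).
$$
\end{prp}

\pf
We bound the two sums in Lemma \ref{reduce}.

By Lemma \ref{pilot}, the terms $v_j/p^5$ add at most one to the first sum. On $\Ec$, apply Lemma \ref{vhat} and $\psi_j\leq\theta_j$ to the rows outside $A$, and apply Lemma \ref{cap} to the rows in $A$. On $\Ec^c$, use $u_j\leq v_j$ and $\sum_jE[v_j/\theta_j;\Ec^c]\leq1$. This gives
\begin{equation}\label{first}
\sum_jE[d_j/\theta_j]\leq sp+C\omega^4p^{3/4}+C\omega^{13}sM^2H\sqrt p .
\end{equation}

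For the second sum, put $C_2=C_0+5$. On $\Ec$ we have $d_j/(s\psi_j)\geq v_j/(p^5\theta_j)\geq e^{-C_2\omega}$. Define
$$
h(t)=\log\max\{\min(t,M),e^{-C_2\omega}\}.
$$
This function is nondecreasing, and its range has length at most $C\omega$. On $\Ec$,
\begin{equation}\label{logd}
\log\frac{d_j}{s\psi_j}\geq h\Big(\frac{\rho_j(\hat V)}{(n-\hat k)\psi_j}\Big)-C\omega\,1\Big\{u_j<\frac{\psi_j}{MH}\Big\}.
\end{equation}
Let $V$ be any subspace of dimension $k'\leq k$. By (\ref{dev}), on $\Ec$ and for every $t$,
$$
\#\{j:\rho_j(V)>t\psi_j\}\geq p\Pr(\chi^2_{n-k'}>t)-C\omega^2\sqrt p .
$$
For $Y=\chi^2_{n-k'}/(n-k')$ we have
$$
Eh(Y)\geq E\log Y-E\log^+(Y/M)\geq-\kappa(n-k)-1/M .
$$
Integrate the counting bound against the increments of $h$. The bound is uniform in $V$, so it applies to $\hat V$, and on $\Ec$ we get
$$
\sum_{j=1}^ph\Big(\frac{\rho_j(\hat V)}{(n-\hat k)\psi_j}\Big)\geq-p\kappa(n-k)-p/M-C\omega^3\sqrt p .
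$$
Omitting the rows in $J_0$ lowers this sum by at most $r\log p$. The indicators in (\ref{logd}) contribute at most $C\omega p/M$ in expectation, by Lemma \ref{cap}. The event $\Ec^c$ contributes at most $C\omega$, by Lemma \ref{pilot} and the Cauchy--Schwarz inequality. Therefore
$$
-\sum_{j\notin J_0}E\log(d_j/\psi_j)\leq p\{\kappa(n-k)-\log s\}+C\omega p/M+C\omega^3\sqrt p .
$$
Combining this with (\ref{first}) and Lemma \ref{reduce} gives the result.
\qed

\begin{thm}\label{main}
Let $r\geq1$ and $n<p$.
\begin{enumerate}
\item[{\rm(1)}] $R^*(n,p,r)$ is finite if and only if $n>r$. In that case it is at most $C\frac{n}{n-r}\,p\log p$.
\item[{\rm(2)}] Let $n>5r$ and $\alpha=(n-5r)/\{6(n-r)\}$. There is one estimator $\hat\delta$ such that, for every $k=0,\ldots,r$,
$$
p\kappa(n-k)-1\leq R^*(n,p,k)\leq\sup_{\Sigma\in\Fc_k}R(\hat\delta,\Sigma)\leq p\kappa(n-k)+C(n\log p)^{14}p^{1-\alpha}.
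$$
\item[{\rm(3)}] Let $p\to\infty$ with $\log n=o(\log p)$ and $r+5\leq n\leq5r$. Then
$$
(1-o(1))\frac{2(r-1)}{n-r+2}-\frac12\ \leq\ \frac{R^*(n,p,r)}{p\log p}\ \leq\ (1+o(1))\frac{2r}{n-r}-\frac12 .
$$
\end{enumerate}
In particular, {\rm(\ref{easy})} and {\rm(\ref{hard})} hold when $p\to\infty$ and $\log n=o(\log p)$.
\end{thm}

\pf
Part (1) follows from Propositions \ref{lb1} and \ref{crude}.

In part (2), the lower bound follows from Proposition \ref{lb1} and $k\kappa(n-k)\leq1$. For the upper bound, note that $m\geq5$ and $2r/m=1/2-3\alpha$, so that $H\leq C\omega^{1/2}p^{1/2-3\alpha}$. Apply Proposition \ref{risk} with $s=1$ and $M=p^\alpha$, and use $\alpha<1/6$.

In part (3), $r\geq2$, and the lower bound is Proposition \ref{lb2}. Here $2r/m\geq1/2$, so $H\geq\sqrt p$. For large $p$ we may apply Proposition \ref{risk} with $M=\omega^{13}$ and $s=\sqrt p/(\omega^{39}H)$. The risk is then at most $-p\log s+Cp$, and
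$$
-\log s=\frac{2r}m\{\log p+O(\log\omega)\}-\frac12\log p .
$$
Since $\log\omega=o(\log p)$, the upper bound follows.

If $n\geq(5+\varepsilon)r$, then $\alpha$ is bounded away from zero, while $\kappa(n-r)>1/n$. So part (2) gives (\ref{easy}). If $n\leq(5-\varepsilon)r$ and $m\to\infty$, then $r\to\infty$ and $2r/m$ is bounded away from $1/2$. So both bounds in part (3) are asymptotic to $2r/m-1/2=(5r-n)/\{2(n-r)\}$, which gives (\ref{hard}).
\qed

\section{Some remarks}\label{sec:rem}

For fixed $n$ and $r$, the results locate the transition within seven sample sizes. If $n\geq5r+1$, then $R^*/p\to\kappa(n-r)$. If $r<n\leq5r-7$, then $R^*$ is of exact order $p\log p$, by Propositions \ref{lb2} and \ref{crude}. We have not determined the order for the remaining values $n>r$ with $5r-6\leq n\leq5r$. Nor have we determined the exact coefficient of $p\log p$ when $n-r$ stays bounded.

\medskip
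The matrices used in Proposition \ref{lb2} have $r$ vanishing unique variances, so they are boundary cases of the kind named after Heywood (1931). Requiring all $\psi_j>0$ does not change $R^*$, by lower semicontinuity of the risk. Their condition numbers are at most $p^{C+2r/(n-r)}$. Thus, when $n/r$ is bounded away from one, the lower bound in (\ref{hard}) already holds for polynomially conditioned matrices.

\medskip
Part (2) of Theorem \ref{main} is nonasymptotic. It gives (\ref{easy}) also for $n\leq p^c$, where $c>0$ depends on $\varepsilon$. We made no attempt to lower the power of $n\log p$, and the sharp risk for larger $n$ is not obtained here.

\medskip
The estimators search over subsets of rows and over subspaces, and they involve unspecified absolute constants. They serve to determine the minimax risk. Whether a practical algorithm attains (\ref{easy}) down to five observations per factor is open.

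\section*{References}
\small
\begin{list}{}{\leftmargin=2em \itemindent=-2em \itemsep=1pt \parsep=0pt}
\item Bai, J. and Li, K. (2012). Statistical analysis of factor models of high dimension. {\it Ann. Statist.} {\bf 40}, 436--465.
\item Besson, O. (2025). Covariance matrix estimation in the singular case using regularized Cholesky factor. arXiv:2505.16302.
\item Birg\'e, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 42}, 273--325.
\item Donoho, D., Gavish, M. and Johnstone, I. (2018). Optimal shrinkage of eigenvalues in the spiked covariance model. {\it Ann. Statist.} {\bf 46}, 1742--1778.
\item Fan, J., Liao, Y. and Mincheva, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. {\it J. R. Stat. Soc. B} {\bf 75}, 603--680.
\item Goreinov, S. A. and Tyrtyshnikov, E. E. (2001). The maximal-volume concept in approximation by low-rank matrices. {\it Contemp. Math.} {\bf 280}, 47--51.
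\item Heywood, H. B. (1931). On finite sequences of real numbers. {\it Proc. R. Soc. Lond. A} {\bf 134}, 486--501.
\item James, W. and Stein, C. (1961). Estimation with quadratic loss. {\it Proc. Fourth Berkeley Symp. Math. Statist. Probab.} {\bf 1}, 361--379.
\item Ledoit, O. and Wolf, M. (2018). Optimal estimation of a large-dimensional covariance matrix under Stein's loss. {\it Bernoulli} {\bf 24}, 3791--3832.
\item Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. {\it Ann. Statist.} {\bf 41}, 1204--1231.
\item Robertson, D. and Symons, J. (2007). Maximum likelihood factor analysis with rank-deficient sample covariance matrices. {\it J. Multivariate Anal.} {\bf 98}, 813--828.
\item Tsukuma, H. (2016). Estimation of a high-dimensional covariance matrix with the Stein loss. {\it J. Multivariate Anal.} {\bf 148}, 1--17. arXiv:1506.00748.
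\item Vapnik, V. N. (1998). {\it Statistical Learning Theory}. Wiley, New York.
\item Venkataramanan, R., Joseph, A. and Tatikonda, S. (2014). Lossy compression via sparse linear regression: performance under minimum-distance encoding. {\it IEEE Trans. Inform. Theory} {\bf 60}, 3254--3264.
\item Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high dimensional phenomenons. {\it Electron. J. Stat.} {\bf 6}, 38--90.
\item Wyner, A. D. (1975). The common information of two dependent random variables. {\it IEEE Trans. Inform. Theory} {\bf 21}, 163--179.
\item Zhang, A. R., Cai, T. T. and Wu, Y. (2022). Heteroskedastic PCA: algorithm, optimality, and applications. {\it Ann. Statist.} {\bf 50}, 53--80.
\end{list}

\end{document}
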